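# On the Critical Damage Source for the Lavrentiev Phenomenon in an Elastic Body with Complete Interior Damage

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the elasticity system $-\operatorname{div}(\zeta A\mathbf e(\mathbf u))=\mathbf f$ in dimension $N\ge2$, where the damage field $0\le\zeta\le1$, with $\zeta^{-1}\in L^1$, solves a heat equation with source $\phi$. We ask how large $\phi$ must be before smooth displacements cease to be dense in the energy space. Put $m_2=3$ and $m_N=2$ for $N\ge3$. Assume that density holds for the undamaged body and that $\zeta$ is bounded away from zero near the boundary. If $\exp(\lambda|\phi|^{1/m_N})$ is integrable for some $\lambda>0$, then density holds, and $\zeta$ and the loads determine the displacement. The exponent is sharp in every dimension. We construct a stationary damage field, vanishing at one point, whose sign-changing source satisfies $\exp(|\phi|^{1/m})\in L^1$ for all $m>m_N$ and for which density, uniqueness and the energy equality all fail. The construction is an infinite train of levers turning on hierarchical elastic pivots.

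## 1 Introduction

Kogut and Leugering [8] study the boundary control of an elastic body $\Omega\subset\mathbb R^N$ that may become completely damaged. In $\Omega_T=(0,T)\times\Omega$ the displacement $\mathbf u$ and the damage field $\zeta$ satisfy

$$-\operatorname{div}(\zeta A\mathbf e(\mathbf u))=\mathbf f,\tag{1}$$

$$\zeta'-\kappa\Delta\zeta=\phi(x,\mathbf e(\mathbf u),\zeta),\qquad 0\le\zeta\le1,\quad \zeta^{-1}\in L^1(\Omega_T).\tag{2}$$

Models with $\zeta$ separated from zero are treated in [9]. When $\zeta$ may vanish, the space $W_\zeta$ of finite-energy displacements can be larger than the closure $H_\zeta$ of the smooth ones. This is the Lavrentiev phenomenon, and it is one reason why [8] allows several displacements for a given control and damage field. However, $\zeta$ is not an arbitrary weight, since it solves (2). We therefore ask: *for which sources does the diffusion of damage force $H_\zeta=W_\zeta$?*

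The scalar theory suggests that every source does. Weights with $H\ne W$ are known [15, 4], and so are general sufficient conditions for $H=W$ [16]. In particular, scalar smooth functions are dense whenever $\sqrt\zeta\in H^1_{loc}$ (Röckner and Zhang [12]; see also [14]). For $\phi\in L^2$ we have $\zeta(t)\in H^2_{loc}$ for almost every $t$, and this condition follows from [10]. But these arguments truncate the unknown function, and truncation does not respect the symmetric gradient.

For elasticity the answer is different. Consider the condition

$$\int_{\Omega_T}\exp\big(\lambda|\phi|^{1/m}\big)\,dxdt<\infty\quad\text{for some }\lambda>0,\tag{3}$$

and put

$$m_2=3,\qquad m_N=2\quad(N\ge3).$$

Theorem 1 shows that (3) with $m=m_N$ implies $H_\zeta=W_\zeta$, provided this equality holds for $\zeta\equiv1$ and $\zeta$ is bounded away from zero near $\partial\Omega$. Theorems 2 and 3 show that no larger $m$ will do, even for a stationary field that is smooth and positive outside one point. Thus bounded sources exclude the phenomenon under these assumptions, while sources lying in every $L^p$, $p<\infty$, need not. For the same field and suitable targets, no optimal state of the control problem in [8] is a limit of smooth displacements. We know of no earlier threshold of this kind for the symmetric gradient.

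Several ingredients have antecedents. Our gradient estimate is a parabolic variant of Glaeser's inequality [7]. For $N\ge3$ the cut-off is Gaffney's completeness argument [6], while the planar gain uses an inequality of Spector and Van Schaftingen [13]. Detecting $H\ne W$ by a functional concentrated at a singular point is Zhikov's method [15]; see also [1]. That high-contrast media can imitate trusses, and that bars and pivots produce rich kinematics, is known from [2, 11].

The main new step is quantitative. We build an elastic pivot whose resistance to rotation is $\varepsilon$, while its compliance under force and the Hessian of its modulus are only $\varepsilon^{-o(1)}$. This is what allows the counterexample to reach the exponent of the positive result.

## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz domain. The body is clamped on a closed set $S\subset\partial\Omega$ of positive surface measure, and a traction $\mathbf p$ acts on $\Gamma=\partial\Omega\setminus S$. The tensor $A(x)$ is measurable, symmetric, bounded and uniformly positive definite on symmetric matrices, and $\kappa>0$. We write $\mathbf e(\mathbf v)=\frac12(\nabla\mathbf v+\nabla\mathbf v^t)$.

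Let $\mathscr D$ be the space of fields in $C_0^\infty(\mathbb R^N)^N$ that vanish on $S$. Let $\mathscr W^{1,1}(\Omega;S)$ be its closure in the norm $\|\mathbf v\|_{L^1(\Omega)}+\|\mathbf e(\mathbf v)\|_{L^1(\Omega)}$. For $\zeta:\Omega\to[0,1]$ with $\zeta^{-1}\in L^1(\Omega)$, the Hilbert space $W_\zeta(\Omega)$ consists of the $\mathbf v\in\mathscr W^{1,1}(\Omega;S)$ with

$$\|\mathbf v\|_\zeta^2=\int_\Omega\big(|\mathbf v|^2+\zeta|\mathbf e(\mathbf v)|^2\big)\,dx<\infty.$$

The closure of $\mathscr D$ in it is $H_\zeta(\Omega)$.

For time-dependent $\zeta$, the space $W_\zeta(\Omega_T)\subset L^1(0,T;\mathscr W^{1,1}(\Omega;S))$ is defined by integrating over $\Omega_T$ instead. Its subspace $H_\zeta(\Omega_T)$ is the closed linear span of the products $\psi(t)\varphi(x)$ with $\psi\in C_0^\infty(0,T)$ and $\varphi\in\mathscr D$. These are the spaces of [8].

**Definition 1.** Let $\mathbf f\in L^2(\Omega_T)^N$ and $\mathbf p\in L^2((0,T)\times\Gamma)^N$. A field $\mathbf u\in W_\zeta(\Omega_T)$ is a *weak solution* of (1) if

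$$\int_{\Omega_T}\zeta A\mathbf e(\mathbf u)\cdot\mathbf e(\mathbf v)=\int_{\Omega_T}\mathbf f\cdot\mathbf v+\int_0^T\!\!\int_\Gamma\mathbf p\cdot\mathbf v\tag{4}$$

for all the products $\mathbf v=\psi\varphi$ above. It satisfies the *energy equality* if (4) also holds with $\mathbf v=\mathbf u$.

We use Korn's inequalities on Lipschitz domains in their standard forms [5]. In particular, $\mathbf v,\mathbf e(\mathbf v)\in L^2$ implies $\mathbf v\in H^1$. A *rigid motion* is an affine map with skew gradient. If $B$ is a ball of radius $r$ and $\Pi_B$ is the $L^2(B)$-orthogonal projection onto rigid motions, then

$$\|\mathbf v-\Pi_B\mathbf v\|_{L^2(B)}\le Cr\|\mathbf e(\mathbf v)\|_{L^2(B)}.\tag{5}$$

In the plane we also use [13, Theorem 1]:

$$\|\mathbf v\|_{L^{2,1}(\mathbb R^2)}:=2\int_0^\infty|\{|\mathbf v|>s\}|^{1/2}\,ds\le C\|\mathbf e(\mathbf v)\|_{L^1(\mathbb R^2)}\tag{6}$$

for $\mathbf v\in C_0^\infty(\mathbb R^2)^2$. By mollification, (6) extends to compactly supported $\mathbf v$ with $\mathbf v,\mathbf e(\mathbf v)\in L^1$.

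Throughout, $L(s)=1+\log(1/s)$ for $0<s\le1$, and $K^h$ is the open $h$-neighbourhood of a set $K$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. Positive constants $c,C$ may change from line to line.

## 3 Density of Smooth Displacements up to the Critical Source

In this section we use two assumptions.

**(A1)** $H_1(\Omega)=W_1(\Omega)$, that is, density holds for the undamaged body.

**(A2)** $\zeta\ge c>0$ in a neighbourhood of $\partial\Omega$, uniformly in time.

The first concerns only $\Omega$ and $S$, and is part of the setting of [8, (12)]. The second says that complete damage is confined to the interior.

We begin with the restriction that (2) places on $\zeta$ near its zeros.

**Lemma 1.** *Let $0\le\zeta\le1$ solve $\zeta'-\kappa\Delta\zeta=\phi$ in the sense of distributions in $\Omega_T$, and let (3) hold for some $m>0$. Then $\zeta$ and $\nabla\zeta$ are continuous, and on each compact subset of $\Omega_T$*

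$$|\nabla\zeta|^2\le C\zeta L(\zeta)^m,\tag{7}$$

*where the right-hand side is read as $0$ if $\zeta=0$.*

*Proof.* Rescale time so that $\kappa=1$. Since $\phi\in L^p$ for all finite $p$, continuity follows from interior parabolic regularity.

Let $z=\chi\zeta$, where $\chi\in C_0^\infty(\Omega_T)$ takes values in $[0,1]$ and equals $1$ near the compact set. Extend $z$ by zero. The function $g=z'-\Delta z$ has compact support and $|g|\le|\phi|+C$. Fix $p>N+2$. By (3) and Hölder's inequality, a sufficiently large $C_1$ gives

$$\big\|g\,\mathbf 1_{\{|g|>C_1L(s)^m\}}\big\|_{L^p}\le Cs,\qquad0<s\le1.$$

Let $P_s$ be the heat semigroup and $G_s$ its kernel. Both $G$ and $\nabla G$ belong to $L^{p'}((0,1)\times\mathbb R^N)$. Fix $t$, and put

$$h_s=P_sz(t-s),\qquad\varpi(s)=sL(\min\{s,1\})^m.$$

Splitting $g$ at the level $C_1L(s)^m$ in Duhamel's formula, we get

$$\|z(t)-h_s\|_\infty+\sqrt s\,\|\nabla z(t)-\nabla h_s\|_\infty\le C\varpi(s),\qquad 0<s\le1.\tag{8}$$

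There is $C_2=C_2(N)$ such that $G_{2s}\le C_2G_s+\frac16G_{4s}$. Indeed, $G_{2s}\le\frac16G_{4s}$ outside a ball of radius $C\sqrt s$, and $G_{2s}/G_s$ is bounded inside it. Since $z(t-s)\ge0$, it follows that

$$P_sh_s\le C_2h_s+\tfrac16P_{3s}h_s.$$

Fix $x$ and set $a(s)=(P_sz(t))(x)\le1$. By (8),

$$a(s)\le C_2z(t,x)+\tfrac16a(3s)+C\varpi(s).$$

For $s\ge1$ this is trivial. As $\varpi(3s)\le3\varpi(s)$, iteration yields $a(s)\le C(z(t,x)+\varpi(s))$.

Now $|\nabla G_s|\le Cs^{-1/2}G_{2s}$, so $|\nabla h_s|\le Cs^{-1/2}P_sh_s$. Using (8) again, we obtain

$$|\nabla z(t,x)|\le Cs^{-1/2}\big(z(t,x)+\varpi(s)\big),\qquad0<s\le1.$$

If $z=z(t,x)=0$, let $s\to0$. Otherwise take $s=zL(z)^{-m}$, for which $\varpi(s)\le Cz$. This gives (7). ∎

**Proposition 1.** *Assume (A1). Let $\zeta\in C^1(\Omega)$ satisfy $0\le\zeta\le1$, $\zeta^{-1}\in L^1(\Omega)$ and (A2). If (7) holds with $m=m_N$ on compact subsets of $\Omega$, then $H_\zeta(\Omega)=W_\zeta(\Omega)$.*

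*Proof.* Let $\mathbf u\in W_\zeta(\Omega)$. Choose $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$ such that $\zeta\ge c$ wherever $\chi\ne1$. Then

$$(1-\chi)\mathbf u\in W_1(\Omega)=H_1(\Omega)\subset H_\zeta(\Omega).$$

We may therefore assume that $\mathbf u$ has compact support in $\Omega$, and extend it by zero. Replacing $\zeta$ by the equivalent weight $\chi\zeta+1-\chi$, extended by $1$, we may also assume (7) on $\mathbb R^N$. The set $Z=\{\zeta=0\}$ is compact and has measure zero.

It suffices to find Lipschitz functions $0\le\eta_J\le1$ that vanish near $Z$, converge to $1$ outside $Z$, and satisfy

$$\int\zeta|\mathbf u|^2|\nabla\eta_J|^2\,dx\to0.\tag{9}$$

Indeed, $\eta_J\mathbf u$ then belongs to $H^1$ and has compact support in $\Omega$. Hence it lies in $H_\zeta(\Omega)$, and it converges to $\mathbf u$. Put $\psi(s)=\min\{1,(1-s)_+\}$.

*The case $N\ge3$.* Take $\eta_J=\psi(\log L(\zeta)-J)$. By (7) with $m=2$, the functions $\zeta|\nabla\eta_J|^2$ are uniformly bounded. They tend to zero almost everywhere, so (9) follows by dominated convergence.

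*The case $N=2$.* Put $\rho=c\,\zeta^{1/2}L(\zeta)^{-3/2}$. By (7), for small $c$ the function $\rho$ is $1$-Lipschitz and $|\nabla\log\zeta|\le1/\rho$ outside $Z$. For $x\notin Z$ define

$$F(x)=\zeta(x)^{-1/4}+F_0(x),\qquad F_0(x)=\sup_{r\ge\rho(x)}\frac1{|B(x,r)|}\int_{B(x,r)}|\mathbf u|.$$

If $d=|x-y|\le\rho(x)/2$ and $r\ge\rho(y)$, then $B(y,r)\subset B(x,r+d)$ and $r+d\ge\rho(x)$. Hence $F_0(y)\le(1+2d/\rho(x))^2F_0(x)$. Thus $F$ is locally Lipschitz outside $Z$, and

$$|\nabla\log F|\le C/\rho.$$

In particular, on $B(x,\rho(x)/2)$ each of $\rho,\zeta,F$ is comparable to its value at $x$.

Since $\zeta^{-1}\in L^1(\Omega)$, we have $\mathbf e(\mathbf u)\in L^1$, and (6) gives $\mathbf u\in L^{2,1}$. The Hardy–Littlewood maximal operator is bounded on $L^{2,1}$ by interpolation, and $\zeta^{-1/4}\in L^4(\Omega)$. Therefore

$$\sum_{j\ge2}a_j<\infty,\qquad a_j:=2^j|\{F\ge2^j\}|^{1/2}.$$

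Let $E_j=\{2^j\le F<2^{j+1}\}$. By Vitali's lemma, cover $E_j$ by balls $B_i=B(x_i,\rho(x_i)/2)$ with $x_i\in E_j$, such that the concentric balls of one fifth the radius are disjoint. The $B_i$ have bounded overlap because $\rho$ is Lipschitz.

On $B_i$ we have $F\ge2^{j-j_1}$ for a fixed integer $j_1$. We also have $\zeta\rho^{-2}=CL(\zeta)^3\le Cj^3$ there, since $\zeta^{-1/4}\le F$. The mean of $|\mathbf u|$ over $B_i$ is at most $4F(x_i)$. So (5) and the equivalence of norms on rigid motions give

$$\int_{B_i}|\mathbf u|^2\le C4^j|B_i|+C\rho(x_i)^2\int_{B_i}|\mathbf e(\mathbf u)|^2.$$

Summing over $i$, we obtain for large $j$

$$\int_{E_j}\zeta\rho^{-2}|\mathbf u|^2\le Cj^3a_{j-j_1}^2+C\|\mathbf u\|_\zeta^2.\tag{10}$$

Put $\varepsilon_J=\sum_{j\ge J}a_{j-j_1}$, so that $\varepsilon_J\to0$. The set $\mathscr J$ of indices $J\le j<2J$ with $a_{j-j_1}\le2\varepsilon_J/J$ has at least $J/2$ elements. Define

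$$\eta_J=\frac1{\#\mathscr J}\sum_{j\in\mathscr J}\psi(\log_2F-j).$$

This function vanishes near $Z$, where $F\to\infty$. It equals $1$ where $F\le2^J$. By (10),

$$\int\zeta|\mathbf u|^2|\nabla\eta_J|^2\le\frac C{J^2}\sum_{j\in\mathscr J}\Big(J^3\frac{\varepsilon_J^2}{J^2}+\|\mathbf u\|_\zeta^2\Big)\le C\varepsilon_J^2+\frac CJ\|\mathbf u\|_\zeta^2\to0.\qquad∎$$

**Theorem 1.** *Let $\zeta$ satisfy (2), with a right-hand side for which (3) holds with $m=m_N$. Assume (A1) and (A2). Then*

$$H_\zeta(\Omega_T)=W_\zeta(\Omega_T).$$

*For this $\zeta$ and any $\mathbf f,\mathbf p$, problem (1) has at most one weak solution, and that solution satisfies the energy equality.*

*Proof.* Lemma 1 and Proposition 1 give $H_{\zeta(t)}(\Omega)=W_{\zeta(t)}(\Omega)$ for almost every $t$. Let $\mathbf u$ be orthogonal to $H_\zeta(\Omega_T)$. For almost every $t$, the field $\mathbf u(t)$ is then orthogonal in $W_{\zeta(t)}(\Omega)$ to a fixed countable $H^1$-dense subset of $\mathscr D$. Hence $\mathbf u=0$.

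By (A2) and Korn's inequality, the trace is continuous from $W_\zeta(\Omega_T)$ to $L^2((0,T)\times\partial\Omega)^N$. So (4) extends to all $\mathbf v\in W_\zeta(\Omega_T)$, which gives the energy equality. The difference of two solutions therefore has zero strain. At almost every time it is a rigid motion vanishing on $S$, and so it is zero. ∎

**Corollary 1.** *Assume (A1) and*

$$|\phi(x,\xi,\zeta)|\le C\log^{m_N}\big(2+|\xi|+\zeta^{-1}\big).\tag{11}$$

*Then the conclusions of Theorem 1 hold for every solution $(\zeta,\mathbf u)$ of (1)–(2) that satisfies (A2).*

*Proof.* Both $\mathbf e(\mathbf u)$ and $\zeta^{-1}$ are integrable, so (11) implies (3) with $m=m_N$. ∎

## 4 Linkages and Hierarchical Pivots

In this section constants depend only on $N$. We first show that a thin connected set behaves as a rigid body, at a cost polynomial in its thickness.

**Lemma 2.** *Let $K\subset B(0,4)$ be compact and connected, and let $0<h\le1$. If $D,D'\subset K$ are balls of radius at least $h$, then for $\mathbf v\in H^1(K^h)^N$*

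$$\sup_{B(0,4)}|\Pi_D\mathbf v-\Pi_{D'}\mathbf v|\le Ch^{-2N}\|\mathbf e(\mathbf v)\|_{L^2(K^h)}.$$

*Proof.* Let $B'\subset B\subset K^h$ be balls of radius at least $h/2$. Since $\Pi_B\mathbf v-\Pi_{B'}\mathbf v=\Pi_{B'}(\Pi_B\mathbf v-\mathbf v)$ is affine, (5) gives

$$\sup_{B(0,4)}|\Pi_B\mathbf v-\Pi_{B'}\mathbf v|\le Ch^{-N/2-1}\|\mathbf e(\mathbf v)\|_{L^2(B)}.$$

Using a maximal $h/4$-separated subset of $K$, join the centres of $D$ and $D'$ by at most $Ch^{-N}$ points $y_i\in K$ with $|y_{i+1}-y_i|\le h/2$. Both $B(y_i,h)$ and $B(y_{i+1},h)$ contain $B(y_i,h/2)$. Sum the estimates along this chain, and note that $3N/2+1\le2N$. ∎

Let $D^\pm$ be the closed balls of radius $1/8$ centred at $\pm\frac34e_1$.

**Definition 2.** A *pivot* with constants $(\gamma,M,M',\delta)$ is a function $0\le\mu\in C_0^\infty(B(0,1))$ with the following properties.

(P1) For all $\mathbf v\in H^1(B(0,1))^N$,

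$$|(\Pi_{D^+}\mathbf v-\Pi_{D^-}\mathbf v)(0)|^2\le\gamma\int\mu|\mathbf e(\mathbf v)|^2.$$

(P2) For every skew matrix $\omega$ there is $\mathbf U\in C^\infty(B(0,2))^N$ with $\mathbf U=0$ for $x_1<-\frac12$ and $\mathbf U=\omega x$ for $x_1>\frac12$, such that

$$|\mathbf U|\le M|\omega|,\qquad|\nabla\mathbf U|\le M'|\omega|,\qquad\int\mu|\mathbf e(\mathbf U)|^2\le\delta|\omega|^2.$$

Thus $\gamma$ bounds the compliance under a force through the origin, and $\delta$ bounds the resistance to rotation about it.

A *joint* with centre $z$, radius $r$ and axis $Oe_1$, where $O$ is orthogonal, is a copy

$$\mu_z(x)=r^2\mu\big(O^t(x-z)/r\big)$$

of a pivot. This scaling preserves the size of the Hessian. The *terminals* of the joint are $D_z^\pm=z+rOD^\pm$. They lie in its two *caps* $\{x\in B(z,2r):\pm(x-z)\cdot Oe_1>r/2\}$. By (P1), the vector $d_z(\mathbf v)=(\Pi_{D_z^+}\mathbf v-\Pi_{D_z^-}\mathbf v)(z)$ satisfies

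$$|d_z(\mathbf v)|^2\le\gamma r^{-N}\int\mu_z|\mathbf e(\mathbf v)|^2.\tag{12}$$

Let $R^\pm$ be rigid motions with $R^+(z)=R^-(z)$, and put $\omega_z=\nabla(R^+-R^-)$. By (P2), there is a smooth field $\mathbf U_z$ on $B(z,2r)$, equal to $R^\pm$ on the respective caps, such that

$$\begin{gathered}|\mathbf U_z-R^-|\le Mr|\omega_z|,\qquad|\nabla(\mathbf U_z-R^-)|\le M'|\omega_z|,\\ \int\mu_z|\mathbf e(\mathbf U_z)|^2\le\delta r^{N+2}|\omega_z|^2.\end{gathered}\tag{13}$$

A *linkage* consists of joints and of compact connected sets, called *bodies*, with every terminal contained in a body. It has *clearance* $h$ if:

- the $3h$-neighbourhoods of the bodies are pairwise disjoint;
- the balls $B(z,2r)$ are pairwise disjoint;
- the $3h$-neighbourhood of a body meets $B(z,2r)$ only in a cap whose terminal belongs to that body.

Suppose each body is assigned a rigid motion, and that the two motions at each joint agree at its centre. These motions and the fields $\mathbf U_z$ then define one smooth field $\overline{\mathbf U}$ on the union of the above neighbourhoods and balls.

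**Proposition 2.** *For every $0<\varepsilon\le1/2$ there is a pivot with $\delta\le\varepsilon$ and*

$$\max\{\|\nabla^2\mu\|_\infty,\gamma,M,M'\}\le\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$

*Proof.* Fix an integer $n\ge n_0(N)$. We construct pivots $\mu_k$ with constants $(\gamma_k,M_k,M_k',\delta_k)$ by induction. At each step, about $n^N$ small copies of the preceding pivot share the load in parallel. All constants $C$ are independent of $n$ and $k$.

Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Choose $0\le\mu_0\in C_0^\infty(B(0,1))$ equal to $1$ on $B(0,9/10)$. It is a pivot by Lemma 2, with $\mathbf U=\vartheta(x_1)\omega x$.

*Step 1. The linkage.* Put

$$r=\frac1{1000n},\qquad h=\frac r{100n},\qquad s_i^\pm=\frac14\pm\frac{n+i}{20n}\quad(1\le i\le n).$$

Let $\mathscr N$ be a maximal $1/n$-separated subset of $\{|\nu|=1,\ \nu_1\ge1/2\}$. Its cardinality is comparable to $n^{N-1}$. For each $\nu\in\mathscr N$ choose a unit vector $\nu^\perp$ orthogonal to $\nu$, and write $[s,y]=s\nu+y\nu^\perp$.

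At each point $z_{\nu,i}^\pm=s_i^\pm\nu$ place a joint made from $\mu_k$, with radius $r$ and axis $\nu^\perp$. The bodies are as follows.

- The *strut* $K_{\nu,i}$ contains the positive terminals of $z_{\nu,i}^-$ and $z_{\nu,i}^+$. They are joined by the polygonal line with vertices
$$[s_i^-,\tfrac34r],\quad[s_i^-,(3+i/n)r],\quad[s_i^+,(3+i/n)r],\quad[s_i^+,\tfrac34r].$$
- The body $K^-$ contains $D^-$, the segment from $-\frac34e_1$ to $0$, and the closed ball of radius $1/10$ about $0$. For each $\nu$ it also contains the segment from $[0,-3r]$ to $[\frac15,-3r]$, the segments from $[s_i^-,-3r]$ to $[s_i^-,-\frac34r]$, and the negative terminals of the joints $z_{\nu,i}^-$.
- The body $K^+$ contains $D^+$, the segment from $\frac25e_1$ to $\frac34e_1$, and the hemisphere $\{|x|=\frac25,\ x_1\ge0\}$. For each $\nu$ it also contains the segment from $[\frac3{10},-3r]$ to $[\frac25,-3r]$, the segments from $[s_i^+,-3r]$ to $[s_i^+,-\frac34r]$, and the negative terminals of the joints $z_{\nu,i}^+$.

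Along each ray, the struts are nested arches on one side, and $K^\pm$ form two combs on the other. The pieces belonging to $\nu$ lie within $4r$ of the ray through $\nu$. Outside $B(0,1/10)$, distinct rays are at least $100r$ apart. Centres on one ray are at least $50r$ apart, and the arches are at least $r/n=100h$ apart. Hence the linkage has clearance $h$.

Let $K$ be the union of the bodies. Choose $0\le\chi_0\in C_0^\infty(K^{2h})$ with $\chi_0=1$ on $K^h$ and $|\nabla^2\chi_0|\le Ch^{-2}$. Define

$$\mu_{k+1}=h^2\chi_0+\sum_z\mu_z.$$

This function is supported in $B(0,1)$. Since the joints are disjoint,

$$\|\nabla^2\mu_{k+1}\|_\infty\le\|\nabla^2\mu_k\|_\infty+C.$$

*Step 2. Compliance.* Let $P=\Pi_{D^+}\mathbf v-\Pi_{D^-}\mathbf v$. Pass from $D^-$ to $D^+$ through $K^-$, the joint $z_{\nu,i}^-$, the strut, the joint $z_{\nu,i}^+$, and $K^+$. This writes $P$ as a sum of five differences of projections.

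Three of these differences are estimated by Lemma 2. For the two others, observe that $\nu\cdot R(s\nu)$ is independent of $s$ for every rigid motion $R$. Since $\mu_{k+1}\ge h^2$ on $K^h$, we obtain

$$|\nu\cdot P(0)|^2\le C|d_{z_{\nu,i}^-}(\mathbf v)|^2+C|d_{z_{\nu,i}^+}(\mathbf v)|^2+Ch^{-4N-2}\int\mu_{k+1}|\mathbf e(\mathbf v)|^2.\tag{14}$$

For each $a\in\mathbb R^N$, the set $\{|\nu|=1,\ \nu_1\ge\frac12,\ |\nu\cdot a|\ge c|a|\}$ contains a spherical ball of fixed radius. If $n_0$ is large, the mean of $|\nu\cdot a|^2$ over $\mathscr N$ is therefore at least $c|a|^2$.

Average (14) over $(\nu,i)$ and use (12). The joints are disjoint and $n^{-N}r^{-N}=10^{3N}$, so (P1) holds with

$$\gamma_{k+1}\le C\gamma_k+Cn^{8N+4}.$$

*Step 3. Rotation.* Given $\omega$, assign the motion $0$ to $K^-$ and the motion $\omega x$ to $K^+$. To $K_{\nu,i}$ assign

$$R_{\nu,i}(x)=\frac{s_i^+}{s_i^+-s_i^-}\,\omega(x-s_i^-\nu).$$

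This vanishes at $z_{\nu,i}^-$ and agrees with $\omega x$ at $z_{\nu,i}^+$. As $s_i^+-s_i^-\ge1/10$, all these motions and their gradients are bounded by $C|\omega|$ on $B(0,2)$.

Let $\overline{\mathbf U}$ be the resulting field. Choose a cut-off $0\le\chi\le1$, compactly supported in its domain, with $|\nabla\chi|\le C/h$ and $\chi=1$ on $K^{2h}\cup\bigcup_zB(z,r)$. Put

$$\mathbf U=\chi\overline{\mathbf U}+(1-\chi)\vartheta(x_1)\omega x.$$

Only the neighbourhoods of $K^\pm$ reach the half-spaces $\pm x_1>1/2$, so $\mathbf U$ has the values required in (P2). Its strain vanishes on $K^{2h}$. There are at most $Cn^N$ joints, and (13) gives

$$M_{k+1}\le C(1+M_k),\qquad M_{k+1}'\le CM_k'+Cn^2(1+M_k),$$

$$\delta_{k+1}\le Cn^Nr^{N+2}\delta_k\le Cn^{-2}\delta_k.$$

*Step 4. Choice of parameters.* By induction, there is $C_0\ge1$ such that

$$\max\{\|\nabla^2\mu_k\|_\infty,\gamma_k,M_k,M_k'\}\le C_0^{k+1}n^{8N+4},\qquad\delta_k\le C_0^{k+1}n^{-2k}.$$

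Take $k=\lceil\sqrt{\log(1/\varepsilon)}\rceil$ and $n=\max\{n_0,\lceil C_0\exp k\rceil\}$. Then $\delta_k\le\exp(-2k^2)\le\varepsilon$, and the other constants are at most $\exp(Ck)$. ∎

## 5 Sharpness of the Exponent and Consequences for the Optimal Control Problem

Assume that $0\in\Omega$. Write $m=m_N$ until the end of the proof of Theorem 2, and put

$$\ell=\log(1/|x|),\qquad q(s)=\exp\sqrt{\log s}.$$

We shall use that $\sum_j1/(jq(j))<\infty$, although $q$ grows more slowly than every positive power.

**Theorem 2.** *There is $\widehat\zeta\in C^1(\overline\Omega)\cap C^\infty(\overline\Omega\setminus\{0\})$ such that*

$$c|x|^2\le\widehat\zeta\le1,\qquad\widehat\zeta(0)=0,\qquad\widehat\zeta=1\text{ near }\partial\Omega,\qquad\widehat\zeta^{-1}\in L^1(\Omega),$$

$$|\nabla^2\widehat\zeta(x)|\le\ell^{\,m_N}\exp\big(C\sqrt{\log\ell}\big)\quad\text{for small }|x|>0,\tag{15}$$

*and $H_{\widehat\zeta}(\Omega)\ne W_{\widehat\zeta}(\Omega)$.*

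*Proof.* Put $q_j=q(j)$. By Proposition 2, there is $\beta=\beta(N)$ such that for each $j\ge2$ we have a pivot with $\delta\le j^{-3}$, and with its Hessian and other constants bounded by $q_j^\beta$. Define

$$b_j^2=j^{1-m}q_j^{-2\beta-2},\qquad\Lambda_j=j^mq_j^{3\beta+3},\qquad\alpha_j=(-1)^j2^{j(N/2+1)}b_j,\tag{16}$$

with $b_j>0$. The $j$-th lever will turn through the infinitesimal angle $\alpha_j$, and $\Lambda_j$ will multiply its modulus.

*Step 1. A train of levers.* Let $s_j=2^{-j}$, and define $c_j\in(s_{j+1},s_j)$ by

$$\alpha_j(c_j-s_j)=\alpha_{j+1}(c_j-s_{j+1}).\tag{17}$$

Since $\alpha_{j+1}/\alpha_j\to-2^{N/2+1}$, the ratio $c_j/s_j$ has a limit in $(1/2,1)$. We can therefore fix $\varrho>0$ so that, with $r_j=\varrho2^{-j}$, the point $c_j$ is at least $20r_j$ away from $s_j$ and $s_{j+1}$ for all large $j$. Put $h_j=r_j/100$.

Fix a large $j_0$. For $j\ge j_0$, place two joints of radius $r_j$, both made from the $j$-th pivot. One has centre $z_j=s_je_1$ and axis $e_2$. The other has centre $z_j'=c_je_1$ and axis $e_1$. The following vertices lie in the $(x_1,x_2)$-plane.

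The *lever* $K_j$ contains the terminals $D^+_{z_j'}$, $D^+_{z_j}$ and $D^-_{z_{j-1}'}$. They are joined by the polygonal line through

$$\begin{gathered}(c_j+\tfrac34r_j,0),\quad(s_j-3r_j,0),\quad(s_j-3r_j,3r_j),\\(s_j+3r_j,3r_j),\quad(s_j+3r_j,0),\quad(c_{j-1}-\tfrac34r_{j-1},0),\end{gathered}$$

together with the segment from $(s_j,3r_j)$ to $(s_j,\frac34r_j)$. For $j=j_0$, the last terminal is just a ball with no joint attached.

The *frame piece* $K_j'$ contains $D^-_{z_j}$ and $D^-_{z_{j+1}}$, joined by the polygonal line through

$$(s_j,-\tfrac34r_j),\quad(s_j,-10r_j),\quad(s_{j+1},-10r_{j+1}),\quad(s_{j+1},-\tfrac34r_{j+1}).$$

Thus $K_j$ rests on the frame at $z_j$ and drives $K_{j+1}$ at $z_j'$. With $3h_j$-neighbourhoods for the pieces of index $j$, the clearance conditions hold, except that consecutive frame pieces overlap. This is harmless, since the whole frame will be at rest. All objects of index $j$ lie in $\{2^{-j-2}<|x|<2^{-j+2}\}$.

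*Step 2. The damage field.* Let $\chi_j\ge0$ be smooth, equal to $1$ on $(K_j\cup K_j')^{h_j}$ and supported in $(K_j\cup K_j')^{2h_j}$, with $|\nabla^2\chi_j|\le Ch_j^{-2}$. Put

$$\mu^j=h_j^2\chi_j+\mu_{z_j}+\mu_{z_j'}.$$

Choose $\zeta_s:\overline\Omega\to[0,1]$ that is smooth and positive outside $0$, equals $1$ near $\partial\Omega$, and equals $|x|^2\ell^{m-2}q(\ell)$ near $0$. Then $\zeta_s^{-1}\in L^1(\Omega)$. For $N=2$ this uses $m=3$. Define

$$\widehat\zeta=\zeta_s+\sum_{j\ge j_0}\Lambda_j\mu^j.$$

The supports have bounded overlap, and

$$4^j\mu^j+2^j|\nabla\mu^j|+|\nabla^2\mu^j|\le Cq_j^\beta.$$

For $j_0$ large, $\widehat\zeta$ therefore has all the asserted regularity and bounds, including (15).

*Step 3. A displacement of finite energy.* Let $\omega_0=e_2\otimes e_1-e_1\otimes e_2$. Assign the motion $0$ to the frame and the motion $\alpha_j\omega_0(x-z_j)$ to $K_j$. These motions agree at $z_j$, and by (17) they agree at $z_j'$.

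Multiply the resulting field $\overline{\mathbf U}$ by a cut-off, smooth outside $0$ and with gradient at most $C/|x|$, that equals $1$ near the supports of all the $\mu^j$. We obtain a field $\mathbf u_*$, smooth outside $0$ and compactly supported in $\Omega$. By (13), on the annulus $\mathscr A_j=\{2^{-j-1}\le|x|\le2^{-j}\}$,

$$|\mathbf u_*|/|x|+|\nabla\mathbf u_*|\le Cq_j^\beta|\alpha_j|.$$

Consequently, by (16),

$$\int_{\mathscr A_j}\zeta_s\Big(\frac{|\mathbf u_*|^2}{|x|^2}+|\nabla\mathbf u_*|^2\Big)\le Cj^{m-2}q_j^{2\beta+1}b_j^2=\frac C{jq_j}.$$

The strain vanishes on the support of $\chi_j$, so (13) also gives

$$\Lambda_j\int\mu^j|\mathbf e(\mathbf u_*)|^2\le C\Lambda_jj^{-3}b_j^2=Cj^{-2}q_j^{\beta+1}.$$

Both bounds are summable. Since $\zeta_s\ge c|x|^2$, it follows that $\|\mathbf u_*\|_{\widehat\zeta}<\infty$.

By the Cauchy–Schwarz inequality and $\zeta_s^{-1}\in L^1$, both $|\mathbf u_*|/|x|$ and $|\nabla\mathbf u_*|$ are integrable. Cutting off near the origin now shows that $\mathbf u_*\in W_0^{1,1}(\Omega)^N$. Hence $\mathbf u_*\in W_{\widehat\zeta}(\Omega)$.

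*Step 4. A separating functional.* Any $\mathbf v\in W_{\widehat\zeta}(\Omega)$ belongs to $H^1_{loc}(\Omega\setminus\{0\})^N$. Put

$$P_j=\Pi_{D^+_{z_j}}\mathbf v-\Pi_{D^-_{z_j}}\mathbf v,\qquad\theta_j(\mathbf v)=e_2\cdot(\nabla P_j)e_1,\qquad\mathscr E_j=\Lambda_j\int\mu^j|\mathbf e(\mathbf v)|^2.$$

Then $\sum_j\mathscr E_j\le\|\mathbf v\|_{\widehat\zeta}^2$, and for $i=j,j+1$

$$e_2\cdot P_i(z_j')=e_2\cdot d_{z_i}(\mathbf v)+\theta_i(\mathbf v)(c_j-s_i).$$

On the other hand, $P_j(z_j')-P_{j+1}(z_j')$ is the sum of $d_{z_j'}(\mathbf v)$ and three differences of projections evaluated at $z_j'$. Each difference compares two terminals of one of the sets $K_j$, $K_{j+1}$, $K_j'$. Apply (12) to the three joints, and apply Lemma 2 to these three sets after dilation by $2^j$. This gives

$$\big|\theta_j(\mathbf v)(c_j-s_j)-\theta_{j+1}(\mathbf v)(c_j-s_{j+1})\big|^2\le C\frac{2^{jN}q_j^\beta}{\Lambda_j}(\mathscr E_j+\mathscr E_{j+1}).$$

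The square of the common value in (17) is at least $c\,2^{jN}b_j^2$. Dividing by it and using (16), we find

$$\Big|\frac{\theta_j(\mathbf v)}{\alpha_j}-\frac{\theta_{j+1}(\mathbf v)}{\alpha_{j+1}}\Big|^2\le\frac C{jq_j}(\mathscr E_j+\mathscr E_{j+1}).$$

Also $|\theta_{j_0}(\mathbf v)|\le C\|\mathbf v\|_{L^2}$. By the Cauchy–Schwarz inequality,

$$\mathscr F(\mathbf v)=\lim_{j\to\infty}\theta_j(\mathbf v)/\alpha_j$$

exists and is a bounded linear functional on $W_{\widehat\zeta}(\Omega)$.

For smooth $\mathbf v$ we have $|\theta_j(\mathbf v)|\le C\|\nabla\mathbf v\|_\infty$, while $|\alpha_j|\to\infty$. Thus $\mathscr F$ vanishes on $H_{\widehat\zeta}(\Omega)$. But $\theta_j(\mathbf u_*)=\alpha_j$ for all $j\ge j_0$, so $\mathscr F(\mathbf u_*)=1$. ∎

*Remark 1.* For the same weight, smooth functions are dense if $\mathbf e(\mathbf v)$ is replaced by $\nabla\mathbf v$. Indeed, one may then truncate each component, and cutting off a bounded function in $B(0,r)$ costs at most $Cr^{N-2}\sup_{B(0,r)}\widehat\zeta\to0$. The phenomenon in Theorem 2 therefore depends on the symmetric gradient.

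We now return to the control problem of [8]. Equation (2) carries the conditions $\zeta=1$ on $\Gamma$, $\partial\zeta/\partial n=0$ on $S$, and $\zeta(0)=\zeta_0$. The traction ranges over a closed ball $\mathscr P_{ad}\subset L^2((0,T)\times\Gamma)^N$, and the cost is

$$I(\mathbf p,\zeta,\mathbf u)=\int_{\Omega_T}\big(|\mathbf u-\mathbf u_d|^2+|\zeta-1|+\zeta|\mathbf e(\mathbf u)|^2\big)\,dxdt.$$

Take $\zeta_0=\widehat\zeta$, use $\widehat\zeta$ as the lower bound in the state constraint of [8], and let

$$\phi=\widehat\phi(x):=-\kappa\Delta\widehat\zeta(x).$$

This source is independent of the state, so the unique solution of the damage equation is $\zeta(t)=\widehat\zeta$.

**Theorem 3.** *The source $\widehat\phi$ satisfies (3) for every $m>m_N$. For every tensor $A$ as in Section 2, the following statements hold.*

*(i) $H_{\widehat\zeta}(\Omega_T)\ne W_{\widehat\zeta}(\Omega_T)$, and (1) has infinitely many weak solutions for each $\mathbf f,\mathbf p$. For $\mathbf f=0$ and $\mathbf p=0$ it has a time-independent solution $\mathbf w$ of positive elastic energy, so the energy equality fails.*

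*(ii) Fix $\mathbf f$ and let $\mathbf u_d=\tau\mathbf w$, with $\tau$ sufficiently large. Then $I$ attains its minimum over all admissible triples. This minimum is strictly smaller than the minimum over triples with $\mathbf u\in H_{\widehat\zeta}(\Omega_T)$.*

*Proof.* By (15), $|\widehat\phi|^{1/m}=o(\ell)$ as $x\to0$ whenever $m>m_N$. This gives (3).

We next prove coercivity on $H_{\widehat\zeta}(\Omega)$. For smooth $\mathbf v$,

$$\operatorname{div}\big((\mathbf v\cdot x)\mathbf v+\tfrac12|\mathbf v|^2x\big)=(1+\tfrac N2)|\mathbf v|^2+(\mathbf v\cdot x)\operatorname{tr}\mathbf e(\mathbf v)+2\,\mathbf e(\mathbf v)x\cdot\mathbf v.$$

If $\mathbf v$ has compact support, integration yields $\|\mathbf v\|_{L^2}\le C\||x|\mathbf e(\mathbf v)\|_{L^2}$.

Now let $\mathbf v\in\mathscr D$. Apply this inequality to $\chi\mathbf v$, where $\chi\in C_0^\infty(\Omega)$ equals $1$ near a small closed ball $\overline B$ about $0$. The remaining terms are controlled by Korn's inequality on $\Omega\setminus\overline B$, since $\mathbf v=0$ on $S$. As $\widehat\zeta\ge c|x|^2$, we obtain

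$$\|\mathbf v\|_{\widehat\zeta}^2\le C\int_\Omega\widehat\zeta A\mathbf e(\mathbf v)\cdot\mathbf e(\mathbf v),\qquad\mathbf v\in H_{\widehat\zeta}(\Omega).\tag{18}$$

(i) By (18) and the Lax–Milgram lemma, there is $\mathbf v_*\in H_{\widehat\zeta}(\Omega)$ such that $\mathbf w=\mathbf u_*-\mathbf v_*$ solves the problem with zero loads. We have $\mathscr F(\mathbf w)=1$, so $\mathbf w$ is not smooth. In particular it is not rigid, and its elastic energy is positive. The functional $\int_0^T\mathscr F(\mathbf v(t))\,dt$ separates $\mathbf w$ from $H_{\widehat\zeta}(\Omega_T)$.

For arbitrary $\mathbf f,\mathbf p$, inequality (18) gives a unique weak solution $\mathbf u_{\mathbf p}\in H_{\widehat\zeta}(\Omega_T)$. Every field $\mathbf u_{\mathbf p}+s\mathbf w$, $s\in\mathbb R$, is also a weak solution.

(ii) In either class, the admissible pairs $(\mathbf p,\mathbf u)$ form a nonempty closed convex set. The cost is continuous, convex and coercive on this set, so both minima are attained.

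By (18), the fields $\mathbf u_{\mathbf p}$, $\mathbf p\in\mathscr P_{ad}$, are bounded in $W_{\widehat\zeta}(\Omega_T)$ independently of $\tau$. Hence

$$\frac12\frac d{ds}I(\mathbf p,\widehat\zeta,\mathbf u_{\mathbf p}+s\mathbf w)\Big|_{s=0}=(\mathbf u_{\mathbf p},\mathbf w)_{W_{\widehat\zeta}(\Omega_T)}-\tau\|\mathbf w\|_{L^2(\Omega_T)}^2<0$$

for all $\mathbf p\in\mathscr P_{ad}$ once $\tau$ is large. No triple with $\mathbf u\in H_{\widehat\zeta}(\Omega_T)$ is then optimal in the larger class. ∎

*Remark 2.* The exponent in the growth condition (11) is sharp as well. Let $m>m_N$. Near the origin we have $L(\widehat\zeta)\ge\ell$, so by (15) the function $a=\widehat\phi/L(\widehat\zeta)^m$ extends continuously to $\overline\Omega$. The pairs $(\widehat\zeta,\mathbf u_{\mathbf p}+s\mathbf w)$ solve (1)–(2) with the source $\phi=a(x)L(\zeta)^m$.

*Remark 3.* The source $\widehat\phi$ depends on $x$ and takes both signs. We do not determine the threshold for sources of one sign, or for complete damage that reaches $\partial\Omega$. The uniqueness in Theorem 1 concerns the displacement for a given damage field, not the coupled evolution. As a result about elliptic systems, the failure of truncation behind Theorem 2 has a classical precedent in De Giorgi's unbounded extremal [3].
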